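# Sampling unconditional convex bodies: comparison with a perturbed Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Aubrun's theorem that $Cn/\varepsilon^2$ random points determine the inertia ellipsoid of an unconditional convex body in $\mathbf R^n$ with relative error $\varepsilon\in(0,1]$. The failure probability is less than $\exp(-\sqrt n)$. The proof compares the moments of the sample with those of a Gaussian matrix in which, on average, one entry has been altered. It involves no counting of graphs, no chaining and no truncation. We also recover Aubrun's isomorphic estimate for $\rho n$ points, $\rho>1$, for the same class of bodies.

## 1. Introduction and the main results

**Notation.** We use $C,c,C_0$ for positive absolute constants, the first two of which may vary between occurrences. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|\cdot\|$ for the operator norm, and $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. For a random matrix or scalar $B$, put $\|B\|_{L_k}=(\mathbf E\|B\|^k)^{1/k}$.

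Let $X=(x_1,\dots,x_n)$ be a uniform random point of a convex body $K\subset\mathbf R^n$. We call $K$ *isotropic* when $\mathbf EX=0$ and $\mathbf E\,X\otimes X=\mathrm{Id}$, and *unconditional* when it is symmetric about every coordinate hyperplane. Given independent copies $X_1,\dots,X_N$ of $X$, let $\Gamma=(x_{ij})$ be the $N\times n$ matrix having them as rows. The *empirical inertia matrix* is
$$A=\frac1N\sum_{i=1}^N X_i\otimes X_i=\frac1N\,\Gamma^t\Gamma .$$

How large must $N$ be for $A$ to be close to the identity when $K$ is isotropic? Kannan, Lovász and Simonovits [10] met this question in their work on volume computation, and showed that $O(n^2)$ points suffice for a fixed accuracy. Bourgain [8] lowered this to $O(n\log^3n)$ and Rudelson [14] to $O(n\log^2n)$. Together with Paouris's theorem [13], Rudelson's method gives $O(n\log n)$. Aubrun [4] reached a linear number of points for unconditional bodies. The purpose of this note is to give a simpler proof of his theorem, in the following form.

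**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $K\subset\mathbf R^n$ is an unconditional isotropic convex body, $0<\varepsilon\leqslant1$ and $N\geqslant Cn/\varepsilon^2$. Then, with probability larger than $1-\exp(-\sqrt n)$, we have $\|A-\mathrm{Id}\|\leqslant\varepsilon$, that is,*
$$(1-\varepsilon)|y|^2\leqslant\frac1N\sum_{i=1}^N\langle X_i,y\rangle^2\leqslant(1+\varepsilon)|y|^2\qquad\text{for all }y\in\mathbf R^n .$$

The second result of [4] then follows by a known argument, which we include.

**Theorem 2.** *For each $\rho>1$ there is $C(\rho)>0$ with the following property. If $K\subset\mathbf R^n$ is an unconditional isotropic convex body and $N\geqslant\rho n$, then with probability larger than $1-2\exp(-\sqrt n)$,*
$$\frac1{C(\rho)}\leqslant\lambda_{\min}(A)\leqslant\lambda_{\max}(A)\leqslant C(\rho).$$

In [4] the failure probabilities are $C\exp(-cn^{1/5})$ and $2\exp(-c(\rho)n^{1/5})$. The better order $\sqrt n$ in the exponent is already known: Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2, 3] proved Theorem 1 for all isotropic log-concave distributions, with failure probability $2\exp(-c\sqrt n)$. Our contribution is the proof. It relies on unconditionality and does not recover their general theorem.

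## 2. The comparison approach: auxiliary results and the structure of the proof

The proof in [4] splits $A$ into two parts. The diagonal is handled by Latała's moment inequality. For the rest, the trace of a high power is expanded as a sum over graphs, which are classified and counted. Their weights are bounded using a comparison theorem of Bobkov and Nazarov [7] and the subindependence of coordinates in the $\ell_1^n$ ball.

The proof in [2, 3] starts from a bound on $\max_i|X_i|$. It controls $\Gamma^t$ on sparse vectors by decoupling and chaining, and finishes by truncation and Bernstein's inequality. The later approaches of Tikhomirov [15] and Zhivotovskiy [17] keep a chaining step. Norms of unconditional log-concave matrices can also be estimated through majorizing measures [1], and norms of matrices with independent entries through orthogonal polynomials [12].

We start from the trace of a power, as in [4]. However, all we need to know about it is that, after symmetrization, it is a polynomial in the entries of $\Gamma$ with non-negative coefficients. We may therefore replace $\Gamma$ by any random matrix with larger mixed moments. A fixed multiple of a Gaussian matrix $G$ will not do, because the entries of $\Gamma$ can have nearly exponential tails. Our observation is that a fixed multiple of $G+W$ will do, where $W$ has *one non-zero entry on average*. Such a perturbation is harmless in the usual net argument for Gaussian matrices. This leads to the following estimate.

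**Proposition 1.** *Let $K\subset\mathbf R^n$ be an unconditional isotropic convex body and let $N\geqslant n$. For every even integer $k$ with $2\leqslant k\leqslant2n$,*
$$\|A-\mathrm{Id}\|_{L_k}\leqslant Cn^{1/k}\left(\sqrt{\frac nN}+\frac{k^2}N\right).$$

Comparing trace moments with those of a more convenient matrix is not a new idea. It is used, on a suggestion of Szarek, for one step of the graph count in [4, Lemma 4], and it is the basis of the work of Bandeira and van Handel [5]. The closest precedent is [5, Corollary 3.5], where heavy-tailed entries are dominated in moments by products $g|g'|^{\beta-1}$ formed from independent Gaussian variables. The resulting matrix is estimated there by the main theorem of that paper. We have not found the additive comparison used here in the literature.

Apart from elementary probability, the proofs use two textbook facts.

* **The Brunn–Minkowski inequality.** For non-empty compact sets $D,E\subset\mathbf R^n$ and $0<s<1$, we have $\operatorname{vol}((1-s)D+sE)\geqslant\operatorname{vol}(D)^{1-s}\operatorname{vol}(E)^s$.
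* **Nets** [16, Lemmas 5.2 and 5.4]. For $\theta>0$, the sphere $S^{n-1}$ contains a $\theta$-net with at most $(1+2/\theta)^n$ points. If $\mathcal N$ is a $\frac14$-net and $S$ is a symmetric matrix, then $\|S\|\leqslant2\max_{y\in\mathcal N}|\langle Sy,y\rangle|$.

Section 3 deduces the theorems and Section 4 proves Proposition 1. Section 5 is needed only for the lower bound in Theorem 2.

## 3. Proof of the main results

*Proof of Theorem 1.* Let $N\geqslant n$ and take $k=2\lceil\sqrt n\,\rceil$. Then $k\leqslant2n$, $n^{1/k}\leqslant2$ and $k^2/N\leqslant16n/N\leqslant16\sqrt{n/N}$. Proposition 1 gives $\|A-\mathrm{Id}\|_{L_k}\leqslant C\sqrt{n/N}$. By Markov's inequality, for a suitable $C_0\geqslant1$,
$$\mathbf P\left(\|A-\mathrm{Id}\|>C_0\sqrt{n/N}\right)\leqslant e^{-k}<e^{-\sqrt n}.\tag{1}$$
It remains to take $N\geqslant C_0^2n/\varepsilon^2$. □

*Proof of Theorem 2.* By (1), the event $\lambda_{\max}(A)>1+C_0$ has probability less than $e^{-\sqrt n}$. Now apply the next proposition with $M^2=1+C_0$, and put $C(\rho)=\max(M^2,t^{-2})$. □

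**Proposition 2.** *For $M\geqslant1$ and $\rho>1$ there is $t=t(M,\rho)>0$ such that, for every isotropic convex body $K=-K$ in $\mathbf R^n$ and every $N\geqslant\rho n$,*
$$\mathbf P\left(\lambda_{\min}(A)\leqslant t^2\ \text{ and }\ \lambda_{\max}(A)\leqslant M^2\right)\leqslant e^{-N}.$$

## 4. Proof of Proposition 1: altering one entry

The first lemma is the only step that uses the convexity of $K$. The estimate, up to the constant, and the idea of its proof are due to Bobkov and Nazarov [6, 7].

**Lemma 1.** *If $K$ is unconditional and isotropic, then for all integers $\alpha_1,\dots,\alpha_n\geqslant0$,*
$$\mathbf E\prod_j|x_j|^{\alpha_j}\leqslant\prod_j3^{\alpha_j}\alpha_j!\,.$$

*Proof.* For $t\in[0,\infty)^n$, let $K_t=\{y\in K:\ y_j\geqslant t_j\text{ for all }j\}$. By unconditionality,
$$F(t):=\mathbf P(|x_j|\geqslant t_j\text{ for all }j)=\operatorname{vol}(K_t)/\operatorname{vol}(K_0).$$
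For $0<s<1$ we have $(1-s)K_0+sK_t\subset K_{st}$, so the Brunn–Minkowski inequality gives $F(t)\leqslant F(st)^{1/s}$.

The sections of $K$ parallel to a coordinate hyperplane shrink as they move away from it. Hence $u\mapsto\mathbf P(|x_j|<u)$ is concave on $[0,\infty)$. By Chebyshev's inequality it is at least $3/4$ at $u=2$, so it is at least $u/3$ on $[0,2]$. Since $K$ is bounded, the intersection of any two of the events $\{|x_j|<st_j\}$ has probability $O(s^2)$ as $s\to0$, with $K$ and $t$ fixed. By inclusion–exclusion,
$$F(t)\leqslant\Big(1-\frac s3\sum_jt_j+O(s^2)\Big)^{1/s}\ \xrightarrow[s\to0]{}\ \prod_je^{-t_j/3}.$$
To conclude, set $t_j=0$ when $\alpha_j=0$, and integrate each remaining variable against $\alpha_jt_j^{\alpha_j-1}\,dt_j$. □

The next lemma is the main point. A perturbation of size about $b$ and of probability only $b^{-8}$ is enough to give a Gaussian variable factorial moments, uniformly in $b$.

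**Lemma 2.** *Let $b\geqslant1$. Let $g,\xi,\delta$ be independent, where $g$ is standard Gaussian, $\xi$ is exponential with mean $1$, and $\delta\in\{0,1\}$ has mean $b^{-8}$. Put*
$$z=g+\delta(b+\xi).$$
*Then $\mathbf Ez^m\geqslant0$ for every integer $m\geqslant0$, and $\mathbf Ez^m\geqslant m!/8^m$ when $m$ is even.*

*Proof.* All moments of $g$ and of $w=\delta(b+\xi)$ are non-negative, hence so is every term in the binomial expansion of $\mathbf E(g+w)^m$. For even $m<8$, this gives $\mathbf Ez^m\geqslant\mathbf Eg^m\geqslant1\geqslant m!/8^m$. For $m\geqslant8$, it gives
$$\mathbf Ez^m\geqslant\mathbf Ew^m=b^{-8}\,\mathbf E(b+\xi)^m\geqslant\binom m8\mathbf E\xi^{m-8}=\frac{m!}{8!}\geqslant\frac{m!}{8^m}.\qquad\square$$

Let $\eta_1,\dots,\eta_N$ be independent uniform signs, independent of all other variables. For an $N\times n$ matrix $B$ with rows $B_i$, write
$$S(B)=\sum_{i=1}^N\eta_i\,B_i\otimes B_i .$$
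The last lemma is the standard net argument for Gaussian matrices, with a shift allowed.

**Lemma 3.** *Let $N\geqslant n$. Let $G$ be an $N\times n$ matrix of independent standard Gaussian variables, and let $W$ be a fixed $N\times n$ matrix. For $1\leqslant k\leqslant2n$,*
$$\|S(G+W)\|_{L_k}\leqslant80\sqrt{nN}+4\|W\|^2 .$$

*Proof.* Put $S=S(G+W)$ and $\lambda=\frac14\sqrt{n/N}$. For $g$ standard Gaussian, $w\in\mathbf R$ and $|u|\leqslant\frac14$,
$$\mathbf Ee^{u(g+w)^2}=\frac1{\sqrt{1-2u}}\exp\Big(\frac{uw^2}{1-2u}\Big)\leqslant\exp\left(u+2u^2+2|u|w^2\right).$$
Since $\cosh\lambda\leqslant e^{\lambda^2}$, the average of this over $u=\pm\lambda$ is at most $\exp(3\lambda^2+2\lambda w^2)$.

For a unit vector $y$ we have $\langle Sy,y\rangle=\sum_i\eta_i\big((Gy)_i+(Wy)_i\big)^2$, and the $(Gy)_i$ are independent standard Gaussian variables. Therefore
$$\mathbf Ee^{\pm\lambda\langle Sy,y\rangle}\leqslant\exp\left(3N\lambda^2+2\lambda\|W\|^2\right).$$
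Summing over both signs and over a $\frac14$-net with at most $9^n$ points, we get
$$\mathbf E\exp\Big(\frac\lambda2\big(\|S\|-4\|W\|^2\big)\Big)\leqslant2\cdot9^ne^{3n/16}\leqslant5^{2n}.$$
With $V=(\|S\|-4\|W\|^2)/(16\sqrt{nN})$, this says that $\|e^V\|_{L_{2n}}\leqslant5$. Since $V\leqslant e^V$, we have $\|S\|\leqslant16\sqrt{nN}\,e^V+4\|W\|^2$, and the lemma follows. □

*Proof of Proposition 1.* Take $b=(nN)^{1/8}$, and let $Z=(z_{ij})$ be an $N\times n$ matrix of independent copies of the variable in Lemma 2. Thus $Z=G+W$, where $G$ is standard Gaussian and $W=(\delta_{ij}(b+\xi_{ij}))$ is independent of $G$. Each entry of $W$ is non-zero with probability $1/(nN)$.

*Replacing $\Gamma$ by $Z$.* For all integers $\alpha_{ij}\geqslant0$,
$$\mathbf E\prod_{i,j}x_{ij}^{\alpha_{ij}}\leqslant\mathbf E\prod_{i,j}(24z_{ij})^{\alpha_{ij}}.\tag{2}$$
Indeed, if some exponent is odd, then the left side vanishes by unconditionality and the right side is non-negative. Otherwise (2) follows from Lemma 1, applied to each of the independent rows, and Lemma 2.

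For a fixed matrix $B$,
$$\mathbf E\operatorname{tr}S(B)^k=\sum_{i_1,\dots,i_k}\mathbf E(\eta_{i_1}\cdots\eta_{i_k})\,\langle B_{i_1},B_{i_2}\rangle\cdots\langle B_{i_k},B_{i_1}\rangle$$
is a homogeneous polynomial of degree $2k$ in the entries of $B$, with non-negative coefficients. As $k$ is even, (2) yields
$$\mathbf E\|S(\Gamma)\|^k\leqslant\mathbf E\operatorname{tr}S(\Gamma)^k\leqslant24^{2k}\,\mathbf E\operatorname{tr}S(Z)^k\leqslant24^{2k}\,n\,\mathbf E\|S(Z)\|^k.\tag{3}$$
Let $(X_i')$ be an independent copy of the sample. By Jensen's inequality and the symmetry of the summands,
$$N\|A-\mathrm{Id}\|_{L_k}\leqslant\Big\|\sum_i(X_i\otimes X_i-X_i'\otimes X_i')\Big\|_{L_k}\leqslant2\|S(\Gamma)\|_{L_k}.$$
We combine this with (3) and apply Lemma 3 conditionally on $W$, obtaining
$$N\|A-\mathrm{Id}\|_{L_k}\leqslant Cn^{1/k}\left(\sqrt{nN}+\|W\|_{L_{2k}}^2\right).\tag{4}$$

*The size of $W$.* Put $U=\sum_{i,j}\delta_{ij}(1+\xi_{ij})$. The matrices $(\delta_{ij})$ and $(\delta_{ij}\xi_{ij})$ have Hilbert–Schmidt norms at most $\sqrt U$ and $U$ respectively. Hence
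$$\|W\|^2\leqslant(b\sqrt U+U)^2\leqslant2b^2U+2U^2\leqslant b^4+3U^2=\sqrt{nN}+3U^2 .$$
By independence,
$$\mathbf E\Big(\frac U{4k}\Big)^{2k}\leqslant\mathbf Ee^{U/2}=\Big(1+\frac{2\sqrt e-1}{nN}\Big)^{nN}\leqslant e^3 .$$
Thus $\|W\|_{L_{2k}}^2\leqslant\sqrt{nN}+Ck^2$. Inserting this in (4) completes the proof. □

## 5. Proof of Proposition 2: small balls

We follow the net argument of [11] and [4, Section 5], with a volume bound in place of the Laplace transform.

*Proof.* Fix a unit vector $y$. We first recall why the density $f$ of $\langle X,y\rangle$ is at most $1$, a fact that goes back to Hensley [9]. By symmetry and the Brunn–Minkowski inequality, $f$ is largest at $0$, and $u\mapsto2\mathbf P(\langle X,y\rangle\geqslant u)$ is log-concave. The latter function has value $1$ and derivative $-2f(0)$ at $0$. Consequently $\mathbf P(|\langle X,y\rangle|\geqslant u)\leqslant e^{-2f(0)u}$ for $u\geqslant0$. Integrating against $2u\,du$ gives $1\leqslant1/(2f(0)^2)$, so $f\leqslant1$.

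The vector $\Gamma y$ therefore has density at most $1$ on $\mathbf R^N$. A Euclidean ball of radius $\sqrt N$ in $\mathbf R^N$ has volume at most $(2\pi e)^{N/2}$, so
$$\mathbf P\left(|\Gamma y|\leqslant2t\sqrt N\right)\leqslant(9t)^N .$$

For $0<t<1$, choose a $(t/M)$-net of $S^{n-1}$ with at most $(3M/t)^n$ points. On the event in the statement, $\|\Gamma\|\leqslant M\sqrt N$ and some unit vector $v$ satisfies $|\Gamma v|\leqslant t\sqrt N$. A point $y$ of the net nearest to $v$ then satisfies $|\Gamma y|\leqslant2t\sqrt N$. Since $n\leqslant N/\rho$, the event has probability at most
$$(3M/t)^n(9t)^N\leqslant\left(27M\,t^{1-1/\rho}\right)^N .$$
For $t=(27eM)^{-\rho/(\rho-1)}$, the right side equals $e^{-N}$. □

*Remark.* Both theorems hold, with the same proofs, when $X$ is isotropic and has an unconditional log-concave density. In Lemma 1 and Proposition 2, volume is replaced by the law of $X$, and the Brunn–Minkowski inequality by the Prékopa–Leindler inequality. The one-dimensional marginal densities are even and log-concave, hence non-increasing on $[0,\infty)$. The two-dimensional ones are log-concave, hence bounded, which gives the $O(s^2)$ term in Lemma 1.
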